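\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}

\title{Noise-Stable Methods Miss a Constant Fraction of the\\ Optimal Sparse Portfolio in the Proportional Gaussian Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse minimum-variance portfolio selection picks the $k$ out of $p$ assets on which the estimated variance can be made smallest. Gradient-based continuation avoids the combinatorial search, and on small instances it returns almost exactly the optimal assets. We prove that noise-stable methods cannot keep this accuracy in large Gaussian markets. We assume independent observations, with $k$, $p-k$ and the sample size proportional to $p$, and a sample size that exceeds $\min(2k,p)$ by a constant factor. The population covariance needs only bounded variances and a smallest eigenvalue bounded away from zero. Then any rule that sees the returns through noise of relative variance $\rho$ comes within $\eta p$ assets of the optimum with probability at most $Ce^{-c\rho p}$, where $\eta>0$ does not depend on $\rho$. Consequently, Lipschitz methods locate the optimum with exponentially small probability, and normalized polynomials of degree $o(p)$ with vanishing probability. If the population spectrum is bounded and the sample size exceeds $p$ by a constant factor, the Frank--Wolfe continuation method \texttt{Grid-FW}, with any fixed tuning, selects a constant fraction of wrong assets with overwhelming probability. This fraction does not shrink as the tuning is refined.
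\end{abstract}

\section{Introduction}
We prove average-case lower bounds for sparse portfolio selection. The problem is to minimize the estimated variance of a fully invested portfolio \cite{markowitz} that holds at most $k$ of $p$ assets. Exact solvers become impractical once $k$ and $p$ are moderately large, and fast continuous methods are an attractive substitute.

Moka, Quiroz, Asimit and Muller \cite{moka} propose one such method, \texttt{Grid-FW}. It relaxes the choice of assets to a continuous variable and takes a fixed number of Frank--Wolfe steps while the relaxed objective is deformed from convex to concave. They measure accuracy by the error in variance and by the number of \emph{false positives}, that is, selected assets that are not in the optimal portfolio. On the instances for which they report certified optima, with $p=31$ and $p=85$, there is never more than one false positive. Their larger experiments take $k$ between $10\%$ and $50\%$ of $p$, and most of these could not be certified. This leaves open whether such a method still finds essentially the right assets on a typical large instance.

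For Gaussian returns in this proportional regime, we show that no noise-stable method does. Our main result, Theorem~\ref{thm:main}, concerns an observer with unlimited computing power who sees the data after a perturbation of relative variance $\rho$. The observer's selection is within $\eta p$ assets of the optimum with probability at most $Ce^{-c\rho p}$. The fraction $\eta$ stays fixed as $\rho\to0$, and the bound is informative as soon as $\rho\gg1/p$. A method whose output survives a small perturbation can be imitated by this observer, so it must fail too. This covers Lipschitz methods and normalized polynomials of degree $o(p)$. For well-conditioned markets with more observations than assets, it covers \texttt{Grid-FW} itself. For Lipschitz methods and \texttt{Grid-FW} the success probability is exponentially small, so even exponentially many restarts do not help.

Section~\ref{sec:sps} sets up the problem and discusses related work. Section~\ref{sec:method} states the main theorems and treats \texttt{Grid-FW}. Section~\ref{sec:apps} gives three further applications, and Section~\ref{sec:conc} concludes. Appendix~\ref{app:scaling} fixes a normalization, and Appendix~\ref{app:proofs} contains all the proofs.

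\section{Sparse portfolio optimization}
\label{sec:sps}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_\Sigma^2=v^\top\Sigma v$. The number of nonzero entries of $v$ is $\|v\|_0$, and $e_1,\dots,e_p$ is the standard basis. For a set $T$ of assets, $\one_T$ is its indicator, $\R^T$ is the space of vectors supported on $T$, and $v_T$ and $X_T$ keep the entries and columns in $T$. The letters $c,C$ denote positive constants that may change from line to line. Unless we say otherwise, they depend only on the number $\kappa$ below.

\subsection{Minimum-variance portfolio optimization}
From return vectors $x_1,\dots,x_n\in\R^p$ and a ridge parameter $\lambda\ge0$, form
\[
\wh\Sigma=\frac1n\sum_{\ell=1}^n x_\ell x_\ell^\top+\lambda I .
\]
A portfolio $\beta\in\R^p$ has estimated variance $V(\beta)=\beta^\top\wh\Sigma\beta$ and must meet the budget constraint $b^\top\beta=1$. The minimum-variance problem has $b=\one$. We allow any deterministic $b\ne0$, for instance a vector of expected returns. Throughout, we fix $\kappa\ge2$ and assume the following.

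\begin{assumption}\label{ass:main}
The returns are independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma\succeq I$ and $\Sigma_{jj}\le\kappa$ for all $j$. Moreover,
\[
0\le\lambda\le\kappa,\qquad p/\kappa\le k\le(1-1/\kappa)p,\qquad (1+1/\kappa)\min(2k,p)\le n\le\kappa p .
\]
\end{assumption}

The largest eigenvalue of $\Sigma$ may be of order $p$. Up to a choice of units, the assumption covers factor models with any number of factors, provided the assets have comparable variances and idiosyncratic shares bounded below. The penalty-free case $\lambda=0$ is included.

\subsection{Sparse portfolio selection}
A \emph{model} is a set of $k$ assets. For any set $T$, let $V_T$ be the minimum of $V(\beta)$ over $\beta\in\R^T$ with $b^\top\beta=1$, with $V_T=\infty$ if $b_T=0$. The sparse selection problem is
\begin{equation}\label{eq:problem}
V^*=\min\{V(\beta): b^\top\beta=1,\ \|\beta\|_0\le k\}=\min_{|T|=k}V_T .
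\end{equation}
The optimal model $S$ is almost surely unique. A model $T$ is \emph{$\epsilon$-optimal} if $V_T\le(1+\epsilon)V^*$. The \emph{distance} between models $T$ and $T'$ is $|T\setminus T'|$. This is a metric, and the distance from $T$ to $S$ is the number of false positives of $T$.

\subsection{Limitations and related work}
Our bounds are unconditional, but they concern noise-stable methods and not all polynomial-time algorithms. They need Gaussian returns, allow short positions, and refer to the in-sample problem \eqref{eq:problem}. The constants are small and we have not optimized them. In particular, the results are compatible with the experiments in \cite{moka} and with a variance error that is negligible in practice.

The relaxation in \cite{moka} comes from subset selection in regression \cite{combss}; see also \cite{mathur}. The continuity theorem of \cite{moka} concerns global minimizers of the relaxation and does not say that the iterates follow them. Hardness results for sparse least squares such as \cite{natarajan,lin} concern the worst case. Gamarnik and Zadik \cite{gz} give average-case evidence for the hardness of recovering a planted regression vector of sublinear sparsity. We know of no earlier average-case lower bound for \eqref{eq:problem}.

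Breiman \cite{breiman} argued that subset selection is unstable. Spin-glass behavior of portfolios under other constraints is studied by physics methods in \cite{galluccio,garnier}. For Gaussian spin glasses, chaos and the existence of many near-optima are theorems \cite{chatterjee,chl}. Those results do not apply to \eqref{eq:problem}, whose objective is not a Gaussian process. Turning instability of solutions into a bound on stable algorithms is an established strategy \cite{gjw,hs,gong,yz}, and the standard of vanishing success probability at sublinear degree is that of Huang and Sellke \cite{hs}.

Our proof uses several known ideas. The first is the boundary term in Stein's formula, known as the search degrees of freedom \cite{tibshirani,mh}. We also use the Maurey--Pisier rotation \cite{pisier} and Agmon's passage from a spectral bound to exponential decay \cite{agmon}. The central argument was guided by the de Almeida--Thouless instability \cite{at} and by the physical picture of equilibrium avalanches \cite{ldmw}.

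\section{Methodology}
\label{sec:method}
We first bound what can be learned about the optimum from slightly perturbed data. We then show that particular methods can be imitated from such data.

\subsection{Noisy copies}
For $\rho\in(0,1]$, a \emph{$\rho$-noisy copy} of the sample is
\[
x_\ell'=\sqrt{1-\rho}\,x_\ell+\sqrt\rho\,x_\ell'',\qquad \ell=1,\dots,n,
\]
where $x_1'',\dots,x_n''$ is an independent sample from $\mathcal N(0,\Sigma)$. A \emph{$\rho$-guess} is a model that is a measurable function of the noisy copy and of independent randomness. It may use $\Sigma$, $b$ and $\lambda$, and its running time is unrestricted. Optimality always refers to the original sample.

\subsection{Theoretical properties}
The first theorem says that the optimal model is very unlikely to lead all distant models by a relative margin much larger than $1/p$.

\begin{theorem}\label{thm:gap}
Under Assumption~\ref{ass:main}, there is $\eta_0=\eta_0(\kappa)>0$ such that, for all $\epsilon\in(0,1]$,
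\[
\Prob\big(\text{every $\epsilon$-optimal model has at most $\eta_0p$ false positives}\big)\le Ce^{-c\epsilon p}.
\]
\end{theorem}

The proof studies the data matrices at which the optimal model switches. Suppose that every switch replaces few assets. Then the weight of a typical entering asset is the one predicted by re-optimizing on a frozen set of assets. On the other hand, the search over models adds order $p$ degrees of freedom, and we show that this forces a different weight. The contradiction persists under every reweighting of the data whose relative Fisher information is $o(p)$. This gives a spectral bound, Proposition~\ref{prop:spectral}, from which the exponential tail follows.

Our main result is deduced from Theorem~\ref{thm:gap}. If a guess were close to the optimum, a small shift of the unseen noise would give its neighborhood a large lead over all distant models. That shift is too cheap to be consistent with Theorem~\ref{thm:gap}.

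\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:main}, there is $\eta=\eta(\kappa)\in(0,1)$ such that, for all $\rho\in(0,1]$ and every $\rho$-guess $\wh S$,
\[
\Prob\big(\text{some $c\rho$-optimal model is within distance $\eta p$ of $\wh S$}\big)\le Ce^{-c\rho p}.
\]
\end{theorem}

In the rest of the main text, $\eta$ is this constant. By a union bound, even a list of $e^{c\rho p/2}$ guesses is unlikely to contain a model near the optimum. It follows that a small error in variance is far from determining which assets are held.

\begin{corollary}\label{cor:many}
Under Assumption~\ref{ass:main}, for all $\epsilon\in(0,1]$, with probability at least $1-Ce^{-c\epsilon p}$ there are at least $e^{c\epsilon p}$ models that are $\epsilon$-optimal and have pairwise distances greater than $\eta p$.
\end{corollary}

\subsection{Algorithm}
We recall \texttt{Grid-FW} \cite[Algorithm~1 and Appendix~A]{moka}, for $b=\one$. Let $W=I$, or let $W$ be the diagonal part of $\wh\Sigma$ in the scaled version. The method maintains $t\in(0,1]^p$. One step at parameter $\delta$ computes
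\begin{equation}\label{eq:fw}
u=(\wh\Sigma+\delta WD_t)^{-1}\one,\qquad w_j=W_{jj}^{1/2}\,|u_j|\,t_j^{-3/2},\qquad\text{where } D_t=\Diag(t)^{-2}-I .
\end{equation}
The gradient of the relaxed objective has entries $-2\delta w_j^2$. The step therefore \emph{visits} the model $T$ formed by the $k$ largest scores $w_j$, and it updates $t\leftarrow(1-\alpha)t+\alpha\one_T$. The parameter $\delta$ runs through a geometric grid from
\[
\frac{3\varepsilon_0^2}{1+3\varepsilon_0^2}\,\frac{\lambda_{\min}(\wh\Sigma)}{\max_jW_{jj}}\qquad\text{to}\qquad\frac{\lambda_{\max}(\wh\Sigma)}{\min_jW_{jj}} .
\]
The output is the last or the best visited model. The \emph{tuning} consists of $\alpha,\varepsilon_0\in(0,1)$, the grid size, and the number of steps per grid point. We allow any starting point in $[\varepsilon_0,1]^p$ that is independent of the data, which includes the default $(k/p)\one$.

\begin{theorem}\label{thm:fw}
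In addition to Assumption~\ref{ass:main}, suppose that $b=\one$, $\Sigma\preceq\kappa I$ and $n\ge(1+1/\kappa)p$. There are $c',C'>0$, depending only on $\kappa$ and the tuning, such that the following holds with probability at least $1-C'e^{-c'p}$. Every model visited by \texttt{Grid-FW}, scaled or not, is at distance greater than $\eta p/2$ from every $c'$-optimal model.
\end{theorem}

Thus the output has more than $\eta p/2$ false positives and a relative variance error greater than $c'$. The same holds for the best of $e^{c'p/2}$ restarts, with probability at least $1-C'e^{-c'p/2}$. A finer grid or more steps may reduce $c'$, but they do not affect $\eta$.

\section{Applications}
\label{sec:apps}
Let $G\in\R^{n\times p}$ have rows $\Sigma^{-1/2}x_\ell$, so that its entries are independent standard normal variables. Many methods produce a fractional selection $\phi(G)\in\R^p$ and then round it. We say that $\phi$ \emph{locates} a model $T$ if $\|\phi(G)-\one_T\|^2\le\eta p/8$.

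\subsection{Example 1: Lipschitz methods}
\begin{corollary}\label{cor:lip}
Under Assumption~\ref{ass:main}, let $\phi$ be $L$-Lipschitz for the Frobenius norm, with $L\ge1$. Then $\phi$ locates some $(c/L^2)$-optimal model with probability at most $Ce^{-cp/L^2}$.
\end{corollary}
The bound tends to zero whenever $L=o(\sqrt p)$. For an iteration in which each step multiplies the Lipschitz constant by a bounded factor, this allows a small multiple of $\log p$ steps.

\subsection{Example 2: Low-degree polynomials}
\begin{corollary}\label{cor:deg}
Under Assumption~\ref{ass:main}, let $\phi$ be a polynomial map of degree at most $D\ge1$ with $\E\|\phi(G)\|^2\le Bp$. Then $\phi$ locates the optimal model with probability at most $C(1+B)\sqrt{D/p}$.
\end{corollary}
Failure at all degrees $o(p)$ is commonly read as evidence that exponential time is needed \cite{hs}. That reading is a heuristic and is not part of our claims.

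\subsection{Example 3: Best subset regression}
Let Gaussian covariates have covariance $\Sigma_0\succeq I$, with diagonal entries at most $\kappa$. Let the response be a linear function of them, with coefficients $\vartheta$ satisfying $\|\vartheta\|_{\Sigma_0}^2\le\kappa$, plus independent standard normal noise. Treat the response as an extra asset and let $b$ be its basis vector. Then \eqref{eq:problem} with $k+1$ assets is best subset regression with $k$ covariates. The joint covariance is at least $I/(2\kappa+1)$, because
\[
a^2+\|v\|^2\le(2\kappa+1)\big(a^2+\|v+a\vartheta\|_{\Sigma_0}^2\big).
\]
If $k,n,p,\lambda$ are as in Assumption~\ref{ass:main} and $p$ is large, the rescaled joint problem satisfies that assumption with a larger $\kappa$. Theorems~\ref{thm:gap} and~\ref{thm:main} and their corollaries therefore hold for every such $\vartheta$, with the noise applied to covariates and response together.

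\section{Conclusion and future research}
\label{sec:conc}
In the proportional Gaussian regime, the optimal sparse portfolio cannot be predicted to within a small fraction of its assets from slightly perturbed data. Stability to the data and accurate recovery of the optimal assets are therefore incompatible, and the number of false positives is a poor benchmark for stable methods on large instances.

Two questions remain open. The first is how fast the variance error of stable methods can decrease as the number of steps grows. The second is whether the bounds persist under short-selling constraints or heavy-tailed returns.

\appendix
\section{Scaling}
\label{app:scaling}
We take $p$ large; smaller values are absorbed in the constants. Put $\Omega=\Sigma^{-1}$ and $X=G\Sigma^{1/2}/\sqrt n$, so that $V(\beta)=\|X\beta\|^2+\lambda\|\beta\|^2$. Gradients and Lipschitz constants of functions of the data refer to $G$. Rescaling $b$ multiplies all $V_T$ by the same factor, so we assume $b^\top\Omega b=1/n$. Then
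\begin{equation}\label{eq:basic}
\|v\|\le\|v\|_\Sigma,\qquad |b^\top v|\le\|v\|_\Sigma/\sqrt n,\qquad |b_j|\le\sqrt{\kappa/n}.
\end{equation}
A portfolio is \emph{feasible} if it satisfies the constraints in \eqref{eq:problem}. The \emph{excess} of a portfolio or a model is its variance minus $V^*$. A vector $v$ has \emph{zero budget} if $b^\top v=0$.

\paragraph{Gaussian coordinates.} The portfolio $\beta^0=n\Omega b$ satisfies $b^\top\beta^0=1$ and $\|\beta^0\|_\Sigma^2=n$. Define
\[
y=X\beta^0,\qquad \omega_i=\Omega_{ii}\in[1/\kappa,1],\qquad \xi_i=X\Omega e_i,\qquad Z_i=\sqrt{n/\omega_i}\;\xi_i .
\]
Computing covariances shows that $y$ and $Z_i$ are standard normal vectors. The vector $y$ is independent of $X-yb^\top$, and $Z_i$ is independent of the matrix $X_{-i}$ of the columns other than $i$. Column $i$ equals $Z_i/\sqrt{n\omega_i}$ plus a function of $X_{-i}$. Finally, $Z_i=Ga_i$ for the unit vectors $a_i=\Sigma^{-1/2}e_i/\sqrt{\omega_i}$, and
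\begin{equation}\label{eq:bessel}
\textstyle\sum_ia_ia_i^\top\preceq\kappa\Omega\preceq\kappa I .
\end{equation}

\paragraph{A reference portfolio.} There is a deterministic $\bar\beta$ with $b^\top\bar\beta=1$, $\|\bar\beta\|_0\le k-1$ and $\|\bar\beta\|_\Sigma^2\le Cn$. To see this, restrict $\beta^0$ to a uniformly random set of $k-1$ assets and multiply by $p/(k-1)$. The result $z$ has $\E b^\top z=1$ and $\E\|z\|_\Sigma^2\le n+\kappa np/(k-1)$. Hence some outcome has $\|z\|_\Sigma^2<Cn(b^\top z)^2$, and we divide it by $b^\top z$.

\paragraph{Resetting weights.} Suppose $b^\top\beta=1$ and $\|\beta\|_\Sigma^2\le Cn$. To \emph{reset} one or two weights means to give them new values and multiply the other weights by the factor that restores the budget. If the old and new values are at most $n^{1/4}$ in absolute value, then by \eqref{eq:basic} the portfolio moves in $\|\cdot\|_\Sigma$ by at most $C$ times the total change in the reset weights.

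\section{Proofs}
\label{app:proofs}
We use the Gaussian Poincar\'e, logarithmic Sobolev and isoperimetric inequalities \cite{blm}, and Bernstein's inequality with standard net arguments \cite{vershynin}.

For $|T|\le2k$ and $b_T\ne0$, let $\beta_{[T]}$ attain $V_T$. Put $r_{[T]}=X\beta_{[T]}$ and $g_{[T]}=\wh\Sigma\beta_{[T]}-V_Tb$. The vector $g_{[T]}$ vanishes on $T$, and
\begin{equation}\label{eq:expand}
V(\beta_{[T]}+v)=V_T+2g_{[T]}^\top v+V(v)\qquad\text{if } b^\top v=0 .
\end{equation}
For a set $J$, define the symmetric matrix $M_J$ and the number $\tau_J$ by
\[
\zeta^\top M_J\zeta=\min_{z\in\R^J}\ \|\zeta+Xz\|^2+\lambda\|z\|^2,\qquad \tau_J=\tr(M_J)/n .
\]
At the minimizer, $\zeta+Xz=M_J\zeta$. Define $M_J^0$ in the same way with $z$ restricted to zero budget. These matrices lie between $0$ and $I$. One more linear constraint on $z$ changes the matrix by rank at most one, and hence changes its trace by at most one.

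\subsection{Typical data matrices}
\begin{lemma}\label{lem:good}
There is a constant $K_0$ such that, with probability at least $1-Ce^{-cn}$, the following hold.
\begin{itemize}
\item[(G1)] $\|Xv\|\le(K_0/2)\|v\|_\Sigma$ for all $v$, and $\|Xv\|\ge(2/K_0)\|v\|_\Sigma$ if $\|v\|_0\le2k$.
\item[(G2)] If $|T|=k-1$ and $b_T\ne0$, at least two $j\notin T$ have $|g_{[T],j}|\ge c\|r_{[T]}\|/\sqrt n$.
\item[(G3)] Let $J,D$ be disjoint, with $|J|\le k$. Let $u^1,\dots,u^N\in\R^D$ be orthonormal, and let $v^1,\dots,v^N\in\R^{J\cup D}$ satisfy $\|v^l\|_\Sigma\le1$ and $\|M_JX_Dv^l_D\|\le1$. Then
\[
\sum_{l=1}^N\Big(\ip{X\Omega u^l}{M_JX_Dv_D^l}-\tau_J\ip{u^l}{v^l}\Big)\le C\Big(N\sqrt{|D|/n}+\sqrt N\Big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
The upper bound in (G1) says that $\|G\|\le C\sqrt n$. For the lower bound let $m=\min(2k,p)$. An $n\times m$ standard Gaussian matrix has smallest singular value at most $a\sqrt n$ with probability at most $(ean/(n-m+1))^{n-m+1}$ \cite[Proposition~A.3]{hmt}. Since $n-m\ge cp$, a small constant $a$ permits a union bound over the at most $2^p$ supports.

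For (G2), condition on $X_T$. The entries of $\sqrt n\,g_{[T]}/\|r_{[T]}\|$ outside $T$ are jointly Gaussian. Their covariance is a Schur complement of $\Sigma$, so it is at least $I$. Any $p-k$ given entries therefore all lie in $[-a,a]$ with probability at most $a^{p-k}$. Take $a$ small and use a union bound.

For (G3), fix $J$ and $D$, and let $P$ be the projection onto $\Sigma^{1/2}\R^J$. Condition on $GP$, which determines $M_J$. For $u\in\R^D$ and $v\in\R^{J\cup D}$, put $\tilde u=\Sigma^{-1/2}u$ and $\tilde v=(I-P)\Sigma^{1/2}v$. Then $\ip{\tilde u}{\tilde v}=\ip uv$, and all these vectors lie in a fixed subspace of $\ker P$ of dimension at most $2|D|$. Let $H$ be the restriction of $G/\sqrt n$ to that subspace; it is independent of $GP$. We have
\[
X\Omega u=H\tilde u,\qquad M_JX_Dv_D=M_JH\tilde v+w,\qquad w=M_JGP\Sigma^{1/2}v_D/\sqrt n .
\]
The vectors $w$ lie in a space of dimension at most $|D|$ that is determined by $GP$. Let $P'$ project onto it.

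By a net argument, with conditional probability at least $1/2$ we have $\|H\|\le C$, and both $H^\top M_JH-\tau_JI$ and $H^\top P'$ have norm at most $C\sqrt{|D|/n}$. By isoperimetry, except with probability $e^{-2p}$, the matrix $H$ is within Frobenius distance $C$ of a matrix with these properties. Each of $H^\top M_JH-\tau_JI$ and $H^\top P'$ is then a sum $B_1+B_2$ with $\|B_1\|\le C\sqrt{|D|/n}$ and $\|B_2\|_F\le C$. A union bound covers the at most $3^p$ pairs $(J,D)$.

The $l$th summand in (G3) is $\ip{\tilde u^l}{(H^\top M_JH-\tau_JI)\tilde v^l}+\ip{\tilde u^l}{H^\top P'w^l}$. Here $\|\tilde v^l\|\le1$, and $\|w^l\|\le C$ by (G1). The parts $B_1$ contribute at most $CN\sqrt{|D|/n}$. Since $\sum_l\tilde u^l(\tilde u^l)^\top\preceq I$, Cauchy--Schwarz bounds the contribution of the parts $B_2$ by $C\sqrt N$.
\end{proof}

Call $X$ \emph{good} if it satisfies (G1)--(G3). Call it \emph{tame} if it satisfies (G1) with the weaker constants $K_0$ and $1/K_0$. Moving $G$ by at most $c\sqrt n$ from a good matrix gives a tame matrix.

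\begin{lemma}\label{lem:local}
Let $X$ be tame, let $S$ be an optimal model, and write $\beta,r,g$ for $\beta_{[S]},r_{[S]},g_{[S]}$.
\begin{itemize}
\item[(i)] $V^*$, $\|r\|^2$ and $\|\beta\|_\Sigma^2$ lie between $cn$ and $Cn$.
\item[(ii)] $\max_j|g_j|\le C$. If $|s|,|\beta_i|\le n^{1/4}$, some feasible portfolio has weight $s$ on asset $i$ and excess at most $C(1+s^2+\beta_i^2)$.
\item[(iii)] If feasible $\beta',\beta''$ have excess at most $E$ and together use at most $k+m$ assets, where $m\ge0$, then $\|\beta'-\beta''\|_\Sigma^2\le C(E+m)$.
\item[(iv)] There is a constant $c_1>0$ such that $|\beta_i|\ge c_1$ whenever $i\in S$ and $X$ agrees with a good matrix outside column $i$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from $V^*\le V(\bar\beta)$, tameness and \eqref{eq:basic}.

For (ii), reset the weight of $i$ to $s$. If $i\notin S$, also reset to zero the weight of smallest absolute value in $S$, which is at most $C$ by (i). By \eqref{eq:expand}, the excess is at most $2g_is+C(1+s^2+\beta_i^2)$. For $i\notin S$ and $s=\pm1$, nonnegativity of the excess gives $|g_i|\le C$. Both claims follow.

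For (iii), let $T$ be the union of the supports. The midpoint shows that $V_T\le V^*+E-V(\beta'-\beta'')/4$. While the current set has variance below $V^*$, it has more than $k$ assets, and its smallest optimal weight is at most $C$ in absolute value. Deleting that asset costs at most $C$ by \eqref{eq:expand}. This can happen at most $m$ times, so $V_T\ge V^*-Cm$. Now apply tameness to $\beta'-\beta''$.

For (iv), assume $|\beta_i|\le1$ and let $T=S\setminus\{i\}$. Resetting gives $V_T\le V^*+C\beta_i^2$. By (G2), some $j\notin S$ has $|g_{[T],j}|\ge c$; this quantity does not involve column $i$. A suitable small weight on $j$ gives a feasible portfolio of variance at most $V_T-c$. Hence $C\beta_i^2\ge c$.
\end{proof}

\subsection{Ties that replace few assets}
A \emph{tie} is a triple $(X,S,S')$ in which $X$ is tame and both models are optimal. Put
\[
q=r_{[S]}/\|r_{[S]}\|,\qquad v=\beta_{[S']}-\beta_{[S]},\qquad d=\Omega X^\top(I-qq^\top)Xv-\tau_Sv .
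\]
We call $d$ the \emph{defect} of the tie. The \emph{frame} of $(X,S)$ is the triple $(S,X_S,(I-qq^\top)X)$, which determines $q$ and $\tau_S$. The next lemma shows that entering assets have small defects outside an exceptional set that depends only on the frame.

\begin{lemma}\label{lem:exceptional}
There is a constant $C_1$ with the following property. Let $\sigma\in(0,1)$, and fix the frame of a pair $(\bar X,S)$ with $\bar X$ good. There is a set $A$ of at most $\sqrt\sigma\,p$ assets such that every tie with this frame and with $|S'\setminus S|\le\sigma p$ satisfies
\begin{equation}\label{eq:defect}
\|d_{S'\setminus(S\cup A)}\|\le C_1\sigma^{1/4}\|v\|_\Sigma .
\end{equation}
\end{lemma}

\begin{proof}
Suppose not, and let $N=\lceil\sigma^{-1/2}\rceil$. Choose ties $(X^l,S,S^l)$, $l=1,\dots,N$, in turn, so that the $l$th violates \eqref{eq:defect} with $A=\bigcup_{j<l}(S^j\setminus S)$. This set has at most $(N-1)\sigma p\le\sqrt\sigma\,p$ elements. The defect is linear in $v$, so we may normalize $\|v^l\|_\Sigma=1$. We obtain unit vectors $u^l\in\R^{S^l\setminus S}$ with disjoint supports and $\ip{u^l}{d^l}>C_1\sigma^{1/4}$.

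Let $J$ be the intersection of $S,S^1,\dots,S^N$, and let $D$ be their union minus $J$. Then $|D|\le4\sqrt\sigma\,p$. At a tie the two variances agree, so $\wh\Sigma v=g_{[S']}-g_{[S]}$, which vanishes on $J$. This is the first-order condition defining $M_J$, so $X^lv^l=M_JX^l_Dv^l_D$. Since the frames agree, $X^l_J=\bar X_J$ and $(X^l-\bar X)v^l=z_lq$ for a scalar $z_l$. Tameness gives $|z_l|\le C$ and $\|X^lv^l\|\le C$. Therefore $X^lv^l=M_J\bar X_Dv_D^l+z_lM_Jq$, and
\begin{align*}
\ip{u^l}{d^l}={}&\Big(\ip{\bar X\Omega u^l}{M_J\bar X_Dv_D^l}-\tau_J\ip{u^l}{v^l}\Big)+(\tau_J-\tau_S)\ip{u^l}{v^l}\\
&+z_l\ip{\bar X\Omega u^l}{M_Jq}-\ip{q}{X^lv^l}\ip{\bar X\Omega u^l}{q}.
\end{align*}
Sum over $l$. The first terms are bounded by (G3), applied to $v^l/C$. The second terms sum to at most $N|D|/n$. The last two sum to at most $C\sqrt N$ by Bessel's inequality, since $\|\bar X\Omega\|\le C$. The total is at most $CN\sigma^{1/4}$, a contradiction if $C_1$ is large.
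\end{proof}

For each frame, let $A$ be the first set, in a fixed order, that has the properties in Lemma~\ref{lem:exceptional}. If there is none, let $A$ be the set of all assets. This choice is semialgebraic, hence measurable.

\subsection{A rotation lemma}
\begin{lemma}\label{lem:rotation}
Let $Y,Z$ be independent standard normal vectors in $\R^n$. Put $Y_t=Y\cos t+Z\sin t$, and let $|\theta|\le C/\sqrt n$. Let $\Psi$ be a $C\sqrt n$-Lipschitz function, $F$ a vector field with $\|F\|\le C\sqrt n$, and $\psi\ge0$ a Lipschitz function. All three may depend on further independent randomness. Suppose that $\E\psi(Y)^2\le1$ and $\E\|\nabla\psi(Y)\|^2\le\iota n$, where $0<\iota\le1$. Define
\[
R=\Psi(Y_\theta)-\Psi(Y)-\sin\theta\,\ip{F(Y)}{Z},\qquad
\varrho=\frac1n\E\big[\psi(Y)^2\|\nabla\Psi(Y_\theta)-F(Y)\|^2\big].
\]
Then $\E[\psi(Y)^2\min(R^2,1)]\le C(\sqrt\varrho+\iota^{1/4}+1/n)$.
\end{lemma}

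\begin{proof}
Write $\psi$ for $\psi(Y)$. Put $U=\Psi(Y_\theta)-\Psi(Y)$, $\Lambda=\sin\theta\ip{F(Y)}Z$ and $m=\E_ZU$. Given everything but $Z$, the variable $\Lambda$ is centered normal with variance $a=\sin^2\theta\,\|F(Y)\|^2\le C$. Note that $\varrho\le C$. The Poincar\'e inequality in $Z$ gives
\begin{equation}\label{eq:poincare}
\E[\psi^2(U-\Lambda-m)^2]\le C\varrho .
\end{equation}
It remains to show that $m$ is small.

Let $\psi_-$ be the minimum of $\psi(Y_t)$ over $t$ between $0$ and $\theta$. For each $t$, the vector $Y_t$ and its derivative in $t$ are independent standard normal vectors. Integrating along the path and applying Cauchy--Schwarz gives $\E(\psi(Y_t)-\psi_-)^2\le\theta^2\iota n$. Thus the weights $\psi^2$, $\psi(Y_\theta)^2$ and $\psi_-^2$ are within $C\sqrt\iota$ of each other in $L^1$. The same integration, with $\psi_-\le\psi(Y_t)$, gives
\[
\E[\psi_-^2U^2]\le\theta^2\,\E\big[\psi(Y_\theta)^2\|\nabla\Psi(Y_\theta)\|^2\big]\le\E[\psi^2a]+C(\sqrt\varrho+\sqrt\iota+1/n).
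\]
By \eqref{eq:poincare}, the last bound also holds for $\E[\psi_-^2(m+\Lambda)^2]$.

For $B\ge1$, the expectation $\E_Z\min((m+\Lambda)^2,B)$ is nondecreasing in $|m|$. If $|m|\le1$, a fourth-moment bound shows that it is at least $a+m^2-C/B$. Hence
\[
\E[\psi_-^2(m+\Lambda)^2]\ge\E\big[\psi^2(a+\min(m^2,1))\big]-C/B-CB\sqrt\iota .
\]
Take $B=\iota^{-1/4}$ and compare the two bounds. This bounds $\E[\psi^2\min(m^2,1)]$, and \eqref{eq:poincare} completes the proof.
\end{proof}

\subsection{The spectral bound}
Let $\cU(\sigma,E)$ be the set of tame matrices at which any two models of excess at most $E$ are within distance $\sigma p$.

\begin{proposition}\label{prop:spectral}
There are constants $\sigma,E_0,c_0>0$ such that, for large $p$, every Lipschitz function $f\ge0$ that vanishes outside $\cU(\sigma,E_0)$ satisfies $\E\|\nabla f\|^2\ge c_0n\,\E f^2$.
\end{proposition}

\begin{proof}
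Fix a small $\sigma$, to be chosen at the end, and put $h=\sigma^{1/8}$. The constants below do not depend on $\sigma$. If the claim fails for this $\sigma$, there is a sequence of instances with $p\to\infty$, numbers $E_p\to\infty$, and Lipschitz functions $f\ge0$ vanishing outside $\cU(\sigma,E_p)$, such that
\[
\E f^2=1,\qquad\E\|\nabla f\|^2=o(n).
\]
We may assume $E_p\le\sqrt n$. Let $\mu$ be the probability measure with density $f^2$. By the logarithmic Sobolev inequality, its relative entropy is $o(n)$. Hence events of exponentially small probability have $\mu$-probability $o(1)$.

By \eqref{eq:bessel}, $\sum_i\E\|\nabla_{Z_i}f\|^2=o(p)$. So there is a deterministic set $\mathcal I$, omitting at most $p/(4\kappa)$ assets, such that
\[
|\beta_i^0|\le C,\qquad|\bar\beta_i|\le C,\qquad\E\|\nabla_{Z_i}f\|^2=o(1)\qquad\text{uniformly in } i\in\mathcal I .
\]

\smallskip\noindent\emph{Step 1: a measure on ties.}
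Each finite $V_T$ is a rational function of $X$ whose derivative in $X$ is $2r_{[T]}\beta_{[T]}^\top$. It depends on exactly the columns in $T$, so different models give different functions. Outside a semialgebraic set of codimension at least two, the set where two of these functions coincide is a smooth hypersurface \cite{bcr}. The optimal model is locally constant on either side of it.

A \emph{wall point} is a tie $(X,S,S')$ on this hypersurface at which $S$ and $S'$ are the optimal models on the two sides, in either order, and $v\ne0$. Write $r=r_{[S]}$ and $r'=r_{[S']}$. Then $r'-r=Xv\ne0$. Applying the derivative to $b$ shows that $\nabla(V_{S'}-V_S)\ne0$. Let $\nu$ be surface measure on wall points, multiplied by the Gaussian density and divided by $\|\nabla(V_{S'}-V_S)\|$.

Suppose the data space is split semialgebraically into lines, with a coordinate $z$ that is standard normal given the line. Almost every line misses the set of codimension two and crosses the hypersurface transversally. With $\varphi$ the standard normal density, the coarea formula gives, for $\Phi\ge0$,
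\begin{equation}\label{eq:coarea}
\int\Phi\,|\partial_z(V_{S'}-V_S)|\,d\nu=\E\sum_{\text{wall points on the line}}\varphi(z)\,\Phi .
\end{equation}

First take $z=y_\ell$, keeping $X-yb^\top$ and the other entries of $y$ fixed. Then $\partial_zV_T=2r_{[T],\ell}$ and $\partial_zr_{[T],\ell}=(M_T^0)_{\ell\ell}$. Since $V^*$ is a minimum of quadratics in $z$, the optimal $r_\ell$ jumps downward at each crossing, by $|r'_\ell-r_\ell|$. Each crossing appears twice in \eqref{eq:coarea}. Integration by parts in $z$ therefore gives
\[
\E[f^2y_\ell r_\ell]=\E\big[f^2(M_S^0)_{\ell\ell}+2fr_\ell\,\partial_zf\big]-\int f^2(r'_\ell-r_\ell)^2\,d\nu .
\]
Define $\Delta=\tau_S-\ip yr/n$, so that $|\Delta|\le C$ on tame matrices. Summing over $\ell$ and using tameness,
\begin{equation}\label{eq:stein}
c\int f^2\|v\|_\Sigma^2\,d\nu\le\int f^2\|r'-r\|^2\,d\nu=n\E_\mu\Delta+o(n)\le Cn .
\end{equation}

\smallskip\noindent\emph{Step 2: pushing an asset into the portfolio.}
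Let $\cE_i$ be the event that $X$ is good, $i\notin S$ and $|\ip{Z_i}q|\le C_2$. For good $X$, \eqref{eq:bessel} gives $\sum_i\ip{Z_i}q^2\le Cn$. So, for a large constant $C_2$, every good $X$ lies in $\cE_i$ for at least $p/(2\kappa)$ indices $i\in\mathcal I$.

On $\cE_i$, move the data to $X+u\,qe_i^\top$ with $u\ge0$. This preserves the frame and the variance of every model that omits $i$. It increases $g_{[S],i}$ by $u\|r\|$. By Lemma~\ref{lem:local}(ii), the model $S$ ceases to be optimal at some first value $u\le C/\sqrt n$. The vector $q$ is determined by $X_{-i}$, through the best model that omits $i$. The motion is thus along a line as in Step~1, with coordinate $z=\ip{Z_i}q$. Almost surely it ends at a wall point $(X^*,S,S')$ with $i\in S'$, which we call the \emph{entry} of $i$. By Lemma~\ref{lem:local}(iv), $|v_i|\ge c_1$ there.

For each $i$, let $\mathcal B_i$ be a measurable set of wall points with $i\in S'\setminus S$ and $|v_i|\ge c_1$. We claim that
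\begin{equation}\label{eq:transport}
\sum_{i\in\mathcal I}\mu(\cE_i,\ \text{the entry of $i$ is in }\mathcal B_i)\le C\int f^2\sum_i|v_i|\one_{\mathcal B_i}\,d\nu+o(p).
\end{equation}
Indeed, the starting coordinate $z$ and the entry coordinate $z^*$ lie in a fixed bounded interval, on which $\varphi\ge c$. We have $f(z)^2\le2f(z^*)^2+C\int(\partial_zf)^2$, with the integral over that interval. The second term contributes at most $C\E\|\nabla_{Z_i}f\|^2=o(1)$. For the first term, apply \eqref{eq:coarea} with
\[
|\partial_z(V_{S'}-V_S)|=2|v_i\ip{r'}q|/\sqrt{n\omega_i}\le C|v_i| .
\]

\smallskip\noindent\emph{Step 3: many entries have a small defect.}
We combine \eqref{eq:transport} with \eqref{eq:stein} three times. First take each $\mathcal B_i$ as large as possible. The left side of \eqref{eq:transport} is at least $p/(2\kappa)-o(p)$, and $\sum_i|v_i|\one_{\mathcal B_i}\le\|v\|^2/c_1$. Hence $\E_\mu\Delta\ge c$. Since $\Delta$ is bounded, there are constants $c_2,c_3>0$ with
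\[
\sum_{i\in\mathcal I}\mu(\cE_i,\ \Delta\ge c_2)\ge2c_3p .
\]
Second, entries with $|v_i|>K$ contribute at most $Cp/K+o(p)$. Fix a constant $K$ for which $C/K\le c_3$. Third, wall points with $f>0$ have $|S'\setminus S|\le\sigma p$. By \eqref{eq:defect} and Cauchy--Schwarz, entries with $i\notin A$ and $|d_i|>h$ contribute at most $C\sigma^{1/4}p/h+o(p)=Chp+o(p)$.

The set $A$ is the same at $X$ and at the entry, because the frame is preserved. For good $X$ it has at most $\sqrt\sigma\,p$ elements. With $v_i$ and $d_i$ evaluated at the entry of $i$, we conclude that
\begin{equation}\label{eq:manyentries}
\sum_{i\in\mathcal I}\mu\big(\cE_i,\ \Delta\ge c_2,\ |v_i|\le K,\ |d_i|\le h\big)\ge(c_3-Ch)p-o(p).
\end{equation}

\smallskip\noindent\emph{Step 4: fixing one weight.}
Fix $i\in\mathcal I$, and write $Z,\xi,\omega$ for $Z_i,\xi_i,\omega_i$. Let $s$ be a nonzero multiple of $h$ with $|s|\le K+1$. Corresponding entries of $y$ and $Z$ have correlation $a=\beta^0_i/\sqrt{n\omega}=O(n^{-1/2})$. Put $Y=(y-aZ)/\sqrt{1-a^2}$ and $\check X=X-\E[X\mid Y,Z]$. Then $Y,Z,\check X$ are independent, and $X_{-i}$ is a function of $(Y,\check X)$. Computing covariances shows that every feasible $\beta$ with $\beta_i=s$ satisfies
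\[
X\beta=\gamma Y_\theta+\check X\beta,\qquad
\gamma\sin\theta=\frac s{\sqrt{n\omega}},\qquad
\gamma\cos\theta=\frac{1-as/\sqrt{n\omega}}{\sqrt{1-a^2}} .
\]
Here $\gamma=1+O(1/n)$ and $\theta=O(n^{-1/2})$ do not depend on $\beta$.

Let $\Psi(w)$ be the minimum of $\|\gamma w+\check X\beta\|^2+\lambda\|\beta\|^2$ over these portfolios, truncated above at $C_3n$. This function is $C\sqrt n$-Lipschitz. Let $r^s$ and $r^0$ be the vectors $X\beta$ of the best feasible portfolios with $\beta_i=s$ and with $\beta_i=0$. Put $F=2\gamma r^0$ if $\|r^0\|^2\le C_3n$, and $F=0$ otherwise. For a large constant $C_3$, resetting $\bar\beta$ shows that neither $\Psi(Y_\theta)$ nor $F$ is truncated when $X$ is tame. In that case $\nabla\Psi(Y_\theta)=2\gamma r^s$ almost surely.

Apply Lemma~\ref{lem:rotation} with $\psi=\E_Zf$ and $\iota=o(1)$, and call its quantities $R_{i,s}$ and $\varrho_{i,s}$. The Poincar\'e inequality gives $\E(f-\psi)^2=o(1)$, so the weights $\psi^2$ and $f^2$ are interchangeable against bounded variables. Where $f>0$, all but $O(n/\sqrt{E_p})=o(p)$ indices satisfy $|\beta_{[S],i}|\le E_p^{1/4}$. For these indices, both restricted optima have excess at most $E_p$ by Lemma~\ref{lem:local}(ii). Each then uses at most $\sigma p$ assets outside $S$, and Lemma~\ref{lem:local}(iii) gives $\|r^s-r^0\|^2\le C\sigma n$. Hence $\sum_{i\in\mathcal I}\varrho_{i,s}\le C\sigma p+o(p)$. There are at most $C/h$ values of $s$, so Lemma~\ref{lem:rotation} and Markov's inequality give
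\begin{equation}\label{eq:Rsmall}
\sum_{i\in\mathcal I}\mu\big(\max_s|R_{i,s}|>h\big)\le C\sqrt\sigma\,p/h^3+o(p)=Chp+o(p).
\end{equation}

We need one more estimate. Given $X_{-i}$, consider the sets $T\not\ni i$ of size $k-1$ with at most $\sigma p$ assets outside the best model that omits $i$. There are at most $\exp(C\sigma\log(1/\sigma)p)$ of them. For each, Bernstein's inequality gives
\begin{equation}\label{eq:quadratic}
\big|\xi^\top M_T^0\xi-\omega\tr(M_T^0)/n\big|\le h
\end{equation}
except with probability $2e^{-ch^2n}$. For small $\sigma$, \eqref{eq:quadratic} thus holds for all these $i$ and $T$ with $\mu$-probability $1-o(1)$.

\smallskip\noindent\emph{Step 5: the contradiction.}
For small $\sigma$ and large $p$, the preceding estimates provide $X\in\cU(\sigma,E_p)$ and $i\in\mathcal I$ for which the event in \eqref{eq:manyentries} holds, $\max_s|R_{i,s}|\le h$, and \eqref{eq:quadratic} holds. Let $(X^*,S,S')$ be the entry of $i$, with $X^*=X+u\,qe_i^\top$. Let $\beta'$ be the optimal portfolio on $S'$ at $X^*$, so that $r'=X^*\beta'$. Choose $s$ with $|s-v_i|\le h$; then $|s|\ge c_1/2$. Note that $r^0=r$, and that $V^*$ is the same at $X$ and at $X^*$.

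Since $X\beta'=r'-uv_iq$, the portfolio $\beta'$ has excess at most $C$ at $X$. So does the best portfolio with weight $s$ on $i$, by Lemma~\ref{lem:local}(ii). Hence $|S'\setminus S|\le\sigma p$, and Lemma~\ref{lem:local}(iii) gives
\begin{equation}\label{eq:close}
\|r'-r\|+\|r^s-r\|\le C\sqrt{\sigma n}.
\end{equation}
Evaluating the best portfolio with weight $s$ at $X^*$ gives
\begin{equation}\label{eq:lower}
\Psi(Y_\theta)\ge V^*-2su\ip q{r^s}-s^2u^2 .
\end{equation}

To bound $\Psi(Y)$ from above, put
\[
\zeta=\gamma(Y_\theta-Y)+suq=\frac s\omega\,\xi-\frac{s^2}{2\omega n}\,y+suq+O(1/n),
\]
where the error is in Euclidean norm. Every feasible $\beta$ with $\beta_i=s$ satisfies $\gamma Y+\check X\beta=X^*\beta-\zeta$. Reset the $i$th weight of $\beta'$ to $s$, obtaining $\beta'+w$ with $\|w\|_\Sigma\le Ch$. Let $T=S'\setminus\{i\}$, and let $z\in\R^T$ have zero budget. Since $\beta'$ is optimal on $S'$ at $X^*$, the portfolio $\beta'+w+z$ gives
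\[
\Psi(Y)\le V^*-2\ip{r'}\zeta+\|X^*(w+z)-\zeta\|^2+\lambda\|w+z\|^2 .
\]
Minimize over $z$. We have $\|\zeta\|\le C$, $\zeta=s\xi/\omega+O(n^{-1/2})$ and $|\tr(M_T^0)/n-\tau_S|\le C\sigma$. So \eqref{eq:quadratic} gives
\begin{equation}\label{eq:upper}
\Psi(Y)\le V^*-2\ip{r'}\zeta+\zeta^\top M_T^0\zeta+Ch\le V^*-2\ip{r'}\zeta+\frac{s^2}\omega\tau_S+Ch .
\end{equation}

Now $R_{i,s}=\Psi(Y_\theta)-\Psi(Y)-(2s/\omega)\ip\xi r$. Subtract \eqref{eq:upper} from \eqref{eq:lower}, and use \eqref{eq:close} and $u\le C/\sqrt n$. This gives
\[
\omega R_{i,s}\ge2s\ip\xi{r'-r}-s^2\Big(\tau_S+\frac{\ip yr}n\Big)-Ch=2s\big(\ip\xi{r'-r}-\tau_Ss\big)+s^2\Delta-Ch .
\]
Since $X$ and $X^*$ have the same frame,
\[
d_i=\ip\xi{r'-r}-\ip\xi q\ip q{r'-r}-\tau_Sv_i .
\]
On $\cE_i$ we have $|\ip\xi q|\le C/\sqrt n$. Hence $\ip\xi{r'-r}-\tau_Ss=d_i+O(h)=O(h)$. Together with $|R_{i,s}|\le h$, this yields $c_1^2c_2/4\le s^2\Delta\le Ch$. That is false once $\sigma$ is small enough in terms of $\kappa$.
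\end{proof}

\subsection{Proofs of the main results}
\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Take $\sigma,E_0,c_0$ from Proposition~\ref{prop:spectral}, and put $\eta_0=\sigma/2$. Let $\Gamma(X)$ be the least excess of a model with more than $\eta_0p$ false positives, breaking ties for $S$ by a fixed rule. For a large constant $C_4$, define
\[
\widetilde\Gamma(G)=\sup_{\bar X\text{ good}}\Big(\min(\Gamma(\bar X),n)-C_4\sqrt n\,\|G-\bar G\|_F\Big)_+ .
\]
This function is bounded and $C_4\sqrt n$-Lipschitz. On good matrices it is at least $\min(\Gamma,n)$.

Suppose that $\widetilde\Gamma(G)>E_0$. Then some good $\bar X$, at distance $a=\|G-\bar G\|_F\le\sqrt n/C_4$, has $\Gamma(\bar X)>E_0+C_4\sqrt n\,a$. So $X$ is tame, and the variances of any feasible portfolio at $X$ and at $\bar X$ have ratio $1+O(a/\sqrt n)$. A model of excess at most $E_0$ at $X$ thus has excess at most $E_0+C\sqrt n\,a<\Gamma(\bar X)$ at $\bar X$. All such models are within distance $\eta_0p$ of the optimum of $\bar X$. Hence $X\in\cU(\sigma,E_0)$.

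Proposition~\ref{prop:spectral} therefore applies to $f=(e^{s\widetilde\Gamma}-e^{sE_0})_+$ for every $s>0$, and gives
\[
c_0\E f^2\le s^2C_4^2\,\E e^{2s\widetilde\Gamma}\le2s^2C_4^2\big(\E f^2+e^{2sE_0}\big).
\]
With $s=\sqrt{c_0}/(2C_4)$ we obtain $\E e^{2s\widetilde\Gamma}\le C$. Markov's inequality and Lemma~\ref{lem:good} give
\begin{equation}\label{eq:tail}
\Prob(\Gamma>E\ \text{ or $X$ is not good})\le Ce^{-cE},\qquad0\le E\le n .
\end{equation}
Since $V^*\ge cn$ on good matrices, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We choose a small constant $a$, then much smaller constants $\eta$ and $\rho_0$, and finally a small constant $c_4$. It suffices to treat $\rho\le\rho_0$, because a noisier copy can be generated from a $\rho_0$-noisy one. Put $\epsilon=c_4\rho$.

Let $X'$ be the scaled matrix of the noisy copy, and let $y'=X'\beta^0$. Let $\mathcal F$ be generated by $X'$, by $X-yb^\top$ and by the randomness of the guess. Given $\mathcal F$, the guess is fixed and $y\sim\mathcal N(\sqrt{1-\rho}\,y',\rho I)$. Let $\mathcal A$ be the event that $X$ is good, $\|y-\sqrt{1-\rho}\,y'\|\le2\sqrt{\rho n}$, and some model $T$ within distance $\eta p$ of $\wh S$ has excess at most $\epsilon an$. The first two conditions fail with probability at most $Ce^{-cn}$, and $V^*\le Cn$ on good matrices. So it suffices to bound $\Prob(\mathcal A)$.

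Condition on $\mathcal F$, and suppose that $\mathcal A$ is possible. Fix one outcome $X^\dagger$ in $\mathcal A$. Let $\beta^\dagger$ be the optimal portfolio on its model $T$, and put $\hat r=X^\dagger\beta^\dagger$. Now consider any outcome $X$ in $\mathcal A$, with its own model $T$. The two values of $y$ differ by at most $4\sqrt{\rho n}$, so the same is true of the two values of $\sqrt{V(\beta)}$ for every feasible $\beta$. Thus $\beta^\dagger$ has excess at most $C\sqrt\rho\,n$ at $X$. Together, $\beta^\dagger$ and $\beta_{[T]}$ use at most $k+2\eta p$ assets. By Lemma~\ref{lem:local}(iii) and the choice of $\eta$ and $\rho_0$,
\begin{equation}\label{eq:near}
\|X\beta_{[T]}-\hat r\|^2\le C(\sqrt\rho+\eta)n\le an .
\end{equation}

Consider the problem with data $X^+=X-\epsilon\hat rb^\top$ and ridge parameter $(1-\epsilon)\lambda$. On feasible portfolios its objective is
\[
V^+(\beta)=(1-\epsilon)V(\beta)+\epsilon\|X\beta-\hat r\|^2-\epsilon(1-\epsilon)\|\hat r\|^2 .
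\]
Compare with $\beta_{[T]}$ and use \eqref{eq:near}. Every feasible $\beta$ with excess at most $\epsilon an$ in the new problem satisfies $\|X\beta-\hat r\|^2\le3an$. By (G1), any two such portfolios have squared distance at most $Can$. If $X^+$ is good for the new problem, its optimal weights are all at least $c_1$ in absolute value. Every model of new excess at most $\epsilon an$ then omits at most $Can/c_1^2$ optimal assets, which is less than $\eta_0p$ by the choice of $a$. Hence $X^+$ lies in the event $\mathcal B$ of \eqref{eq:tail}, taken with $E=\epsilon an$ and the new ridge parameter.

The map $X\mapsto X^+$ translates $y$ by the fixed vector $-\epsilon\hat r$, and $\|\hat r\|^2\le Cn$. Cauchy--Schwarz, applied to the Gaussian likelihood ratio, gives
\[
\Prob(\mathcal A\mid\mathcal F)^2\le e^{C\epsilon^2n/\rho}\,\Prob(\mathcal B\mid\mathcal F).
\]
Taking expectations and using \eqref{eq:tail}, we get $\Prob(\mathcal A)^2\le C\exp\big((Cc_4^2-cac_4)\rho n\big)$. A small $c_4$ completes the proof.
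\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:many}]
Write $X'=\sqrt{1-\rho}\,X+\sqrt\rho\,X''$. Let $\beta$ be optimal for $X$, and let $r=X\beta$. The variance of $\beta$ at $X'$ is at most
\[
V^*(X)+2\sqrt\rho\,|\ip r{X''\beta}|+\rho\|X''\beta\|^2 .
\]
Given a good $X$, the inner product is centered normal with variance at most $Cn$. So this expression is at most $V^*(X)+C\rho n$, except with probability $Ce^{-c\rho n}$. Since $X$ and $X'$ are exchangeable, $V^*(X)\le V^*(X')+C\rho n$ with the same probability bound. Taking $\rho$ to be a small constant times $\epsilon$, we find that $S$ is $\epsilon$-optimal for $X'$, except with probability $Ce^{-c\rho p}$.

Choose a maximal family of $\epsilon$-optimal models for $X'$ with pairwise distances greater than $\eta p$. On the event just described, $S$ is within distance $\eta p$ of a member. The members, listed in a fixed order, are $\rho$-guesses. By Theorem~\ref{thm:main}, the family has at most $N$ members with probability at most $(N+1)Ce^{-c\rho p}$. Take $N=\lceil e^{c\rho p/2}\rceil$, and recall that $X'$ has the law of $X$.
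\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fw}]
In this proof, constants may also depend on the tuning, and $c_*$ is the constant $c$ of Theorem~\ref{thm:main}. Condition on the starting point, and let $N$ be the total number of steps. All iterates lie in $[\varepsilon_0(1-\alpha)^N,1]^p$ and belong to a deterministic set of size at most $C^p$. Outside an event of exponentially small probability, all singular values of $X$ lie in $[c,C]$; we work on this event. Then $\delta$, the diagonal entries of $W$ and $\|u\|/\sqrt p$ in \eqref{eq:fw} also lie in $[c,C]$.

\smallskip\noindent\emph{Step 1: the scores do not cluster.}
For each $a\in(0,1)$, we claim that there is $h>0$ such that, except with exponentially small probability, at every step and for every $z\ge0$ at most $ap$ scores lie within $2h$ of $z$.

We may assume $\|W-\E W\|\le h\sqrt a$. Suppose that more than $ap$ scores lie within $2h$ of $z$. Then $z\le C/\sqrt a$. Round $z$ and $\delta$ to multiples $z_0$ and $\delta_0$ of $h$. Replace the clustered entries of $u$ by $\pm z_0t_j^{3/2}(\E W_{jj})^{-1/2}$, and round its other entries to multiples of $h$. The result $u^0$ satisfies $\|u-u^0\|\le Ch\sqrt p$. For small $h$, therefore,
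\begin{equation}\label{eq:smallball}
\|Xu^0\|\ge c\sqrt p,\qquad\big\|(\wh\Sigma+\delta_0(\E W)D_t)u^0-\one\big\|\le Ch\sqrt p .
\end{equation}
Counting lattice points in a ball shows that there are at most $C^pa^{-1/2}h^{-(1-a)p-2}$ possible triples $(t,\delta_0,u^0)$. Fix one, and condition on $Xu^0$. Then $X^\top Xu^0$ is Gaussian, and its covariance is $\|Xu^0\|^2/n$ times a rank-one perturbation of $\Sigma$. Under the first condition in \eqref{eq:smallball}, this covariance has $p-1$ eigenvalues at least $c$. So \eqref{eq:smallball} has probability at most $(Ch)^{p-1}$. The union bound is $C^pa^{-1/2}h^{ap-3}$, which proves the claim for small $h$.

Suppose now that other scores $\hat w$ satisfy $\|w-\hat w\|^2\le h^2ap$. At most $ap$ entries change by more than $h$. Pair the assets that leave the top $k$ with those that enter it. In a pair where neither score changes by more than $h$, both original scores are within $2h$ of the $k$th largest. Hence the two top-$k$ sets have symmetric difference at most $4ap$.

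\smallskip\noindent\emph{Step 2: imitating the run with advice.}
The \emph{advice} consists of a set $H$ of $\lfloor a_*p\rfloor$ assets and, for each step, the members of $H$ that the true run selects. Run the method on a $\rho$-noisy copy, but correct the selection on $H$ according to the advice before each update. For each fixed advice, the uncorrected top-$k$ sets are $\rho$-guesses.

Except with exponentially small probability, the two covariance estimates have spectra in $[c,C]$ and differ by at most $C\sqrt\rho$ in norm. The two matrices $W$ and the two values of $\delta$ then also differ by at most $C\sqrt\rho$. Let $B_l$ be the set of assets on which the corrected run and the true run disagree at some time in the first $l$ steps. It is disjoint from $H$, and the iterates after $l$ steps agree outside $B_l$. The resolvent identity shows that, at the next step,
\begin{equation}\label{eq:propagate}
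\|w-\hat w\|^2\le C\Big(\rho p+\sum_{j\in B_l}u_j^2\Big),
\end{equation}
where $u$ belongs to the true run. By Step~1, for each $a>0$ there is $\pi(a)>0$ with the following property, outside an event of exponentially small probability. If the bracket in \eqref{eq:propagate} is at most $2\pi(a)p$, then the two selections have symmetric difference at most $ap/2$.

\smallskip\noindent\emph{Step 3: choosing the scales.}
Give asset $j$ a mass equal to the sum of $u_j^2$ over the $N$ steps of the true run. For $x\in\{1,\frac12,\frac14,\dots\}$, let $p\,m(x)$ be the sum of the $\lfloor xp\rfloor$ largest masses. Then $m$ is nondecreasing with values in $[0,C]$. The set of all such functions is compact in the product topology.

For any function $m$ in this set, choose powers of two $a_N,a_{N-1},\dots,a_0$ in turn, so that
\[
a_N\le\eta,\qquad a_l\le a_{l+1}/2,\qquad m(2a_l)-\inf m<\pi(a_{l+1}) .
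\]
Next choose $\rho\in(0,1]$ with $\rho\le\min_l\pi(a_l)$. Finally choose a power of two $a_*\le a_0$ so small that there are at most $e^{c_*\rho p/2}$ possible advices. Then
\begin{equation}\label{eq:scales}
m(2a_l)-m(a_*)<\pi(a_{l+1}),\qquad l=0,\dots,N-1 .
\end{equation}
Condition \eqref{eq:scales} is open in $m$. By compactness, there is a finite list of tuples $(a_0,\dots,a_N,\rho,a_*)$, independent of $p$, such that every $m$ satisfies \eqref{eq:scales} for one of them.

Take a noisy copy for each tuple in the list. By Theorem~\ref{thm:main} and a union bound over tuples, advices and steps, the following holds except with probability $C'e^{-c'p}$: no guess is within distance $\eta p$ of a $c'$-optimal model, and none of the exceptional events above occurs.

On this event, select a tuple that satisfies \eqref{eq:scales} for the realized $m$. Take the truthful advice in which $H$ consists of the assets of largest mass. If $|B_l|\le a_lp$, then $B_l$ has mass at most $p(m(2a_l)-m(a_*))<\pi(a_{l+1})p$. By Step~2, the next selections have symmetric difference at most $a_{l+1}p/2$, and so $|B_{l+1}|\le a_{l+1}p$. Since $B_0$ is empty, induction shows that every visited model is within distance $\eta p/2$ of a guess. The triangle inequality completes the proof.
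\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:lip} and~\ref{cor:deg}]
Let $G'$ come from a $\rho$-noisy copy, and let $\wh S$ be a model whose indicator is nearest to $\phi(G')$. Suppose that $\phi$ locates $T$ and $\|\phi(G)-\phi(G')\|^2\le\eta p/8$. Then $\|\one_T-\one_{\wh S}\|^2\le2\eta p$, so $T$ is within distance $\eta p$ of $\wh S$. By Theorem~\ref{thm:main}, $\phi$ locates some $c\rho$-optimal model with probability at most
\begin{equation}\label{eq:stable}
\Prob\big(\|\phi(G)-\phi(G')\|^2>\eta p/8\big)+Ce^{-c\rho p}.
\end{equation}

For Corollary~\ref{cor:lip}, write $G'=G\cos\theta+G''\sin\theta$ with $\sin\theta=\sqrt\rho$, so that $4\theta^2\le10\rho$. Given the current point of the rotation from $G$ to $G'$, the derivative of $\phi$ along it is a centered Gaussian vector in $\R^p$ with covariance at most $L^2I$. Jensen's inequality gives
\[
\E\exp\big(\|\phi(G)-\phi(G')\|^2/(4\theta^2L^2)\big)\le2^{p/2}.
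\]
For $\rho=\eta/(80L^2)$, the first term of \eqref{eq:stable} is therefore at most $e^{-p/2}$.

For Corollary~\ref{cor:deg}, the Hermite expansion gives
\[
\E\|\phi(G)-\phi(G')\|^2\le2\big(1-(1-\rho)^{D/2}\big)Bp\le2\rho DBp .
\]
Take $\rho=(Dp)^{-1/2}$ and apply Markov's inequality in \eqref{eq:stable}.
\end{proof}

\end{document}
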